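\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\norm}[1]{\|#1\|}

\title{\bf The Maximal Safe Initial Set of a Thrust-Limited\\ Quadrotor UAV near a Convex Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formal guarantees for quadrotor flight usually come with a set of safe initial states, but with no indication of how much larger that set could be. The largest such set is defined by a differential game in twelve dimensions. We solve this game in closed form for one closed convex obstacle of arbitrary shape. The thrust is bounded, while the torque and the velocity are not. The wind is adversarial, with values in any compact convex set against which the vehicle can hover with thrust to spare. The best guaranteed clearance is the maximum, over the supporting planes of the obstacle, of the distance to the plane minus the stopping distance normal to it, or zero if that maximum is negative. An arbitrarily fast turn followed by full thrust in a fixed direction approaches this clearance, and no feedback does better. We then obtain a necessary and sufficient condition for reach-avoid tasks among several convex obstacles that are well separated near the initial position. For small obstacles the required separation is linear in the initial speed, and this order is sharp. In still air, one plane remains enough in three further cases: under velocity bounds, under body-rate bounds from level flight, and under rotor limits for upward-closed obstacles such as pillars. Finally, for a moving vehicle in still air, evaluating the closed form to accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ closest-point queries to a bounded obstacle in the worst case.
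\end{abstract}

\section{INTRODUCTION}
Quadrotors are commonly flown through obstacles by planning a polynomial trajectory \cite{mellinger} and following it with a geometric controller \cite{lee}. Serry, Chang, and Liu \cite{serry} gave this architecture a formal guarantee. For a model with bounded thrust and velocity and unconstrained torque, they construct a trajectory together with a set of initial states from which a reach-avoid task is accomplished. Their set is described by Lyapunov inequalities around one nominal state. It is natural to ask for the \emph{maximal} safe initial set, which consists of all the states from which some controller is safe. That set is the benchmark for every synthesis method, and its boundary is the last point at which a safety filter can intervene.

The maximal set is the subject of differential games \cite{isaacs}, viability theory \cite{aubin}, and Hamilton--Jacobi reachability \cite{mbt}. Its complement is known in robotics as the set of inevitable collision states \cite{fraichard}. General methods compute it on a grid, at a cost exponential in the state dimension. The Hopf formula \cite{hopf,bardi,darbon} avoids the grid for certain games with convex data, but it concerns the state at one prescribed time. A collision may be inevitable without being inevitable at any particular time, so the fixed-time sets do not determine the answer by taking a union \cite{mitchell}.

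In practice one uses sufficient conditions. Barrier functions are built from a braking distance \cite{wang} or from a chosen backup maneuver \cite{backup}. For a convex obstacle, the usual device is a separating plane. The closest work known to us is that of Trende and \"Ogren \cite{trende}, who optimize the orientation of the plane to make the barrier less restrictive. Shi, Wen, and Liu \cite{shi} use the normal at the closest point and account for the time needed to turn the thrust axis. Gao et al.\ \cite{gao} study the set of constant accelerations that lead to a collision. That braking in front of a plane is safe is classical. What could be lost by doing so is less clear, since a vehicle may curve around an obstacle, and it may observe the wind before choosing a side. We prove that, under the assumptions listed below, nothing is lost. To our knowledge, this converse is new for general convex obstacles, even without wind.

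The results are as follows.
\begin{enumerate}
\item We solve the avoidance game for a point mass in any dimension, with one closed convex obstacle and arbitrary compact convex input and wind sets, provided that the input dominates the wind in every direction (Theorem~\ref{thm:game}). The same formula is exact for the quadrotor without torque or velocity bounds. Under a torque bound $\tau_{\max}$ and from zero angular velocity, its error is $O(\tau_{\max}^{-1/2})$ as $\tau_{\max}\to\infty$ (Theorem~\ref{thm:quad}).
\item Without torque or velocity bounds, we characterize when a reach-avoid task in wind is solvable, provided that the obstacles near the initial position are well separated (Theorem~\ref{thm:reach}). For small obstacles, the separation has the optimal order (Proposition~\ref{prop:sharp}).
\item In still air, we show that the exact clearance from a convex obstacle is determined by the stopping distances in front of flat walls in three constrained models (Theorem~\ref{thm:walls}). One of them is the full rotor-limited model, from any initial state, with an upward-closed obstacle.
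\item For a nonzero initial velocity in still air, we prove that $\Theta(1/\varepsilon)$ closest-point queries are necessary and sufficient to evaluate the formula for a bounded obstacle (Theorem~\ref{thm:query}).
\end{enumerate}
Section~\ref{sec:pre} collects notation and tools. Sections~\ref{sec:model} and~\ref{sec:problem} state the model and the problems. Section~\ref{sec:game} solves the game, Section~\ref{sec:reach} treats reach-avoid tasks, and Section~\ref{sec:walls} adds further constraints. Section~\ref{sec:eval} discusses evaluation, and Section~\ref{sec:end} concludes. Auxiliary proofs are given in the Appendix.

\section{Preliminaries}\label{sec:pre}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\Bl$ for the closed unit ball, and $\Sp$ for the unit sphere. For $x\in\R$, let $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Sums of sets are Minkowski sums. The matrix $\hat\omega$ is defined by $\hat\omega y=\omega\times y$.

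\subsection{Convex sets}
Throughout, an \emph{obstacle} is a nonempty closed convex set $K\subseteq\R^d$, possibly unbounded. Its support function $\sigma_K(\nu)=\sup_{x\in K}\nu\cdot x$ is convex, positively homogeneous, and lower semicontinuous, and it may equal $+\infty$. Let $\pi_K(x)$ be the point of $K$ closest to $x$, and let $d_K(x)=\norm{x-\pi_K(x)}$. Both $\pi_K$ and $x\mapsto x-\pi_K(x)$ are $1$-Lipschitz. For all $\nu\in\Sp$,
\begin{equation}\label{eq:dist}
d_K(x)\ge \nu\cdot x-\sigma_K(\nu).
\end{equation}
Outside $K$, the normal $n_K(x)=(x-\pi_K(x))/d_K(x)$ is continuous and satisfies $\sigma_K(n_K(x))=n_K(x)\cdot\pi_K(x)$. Thus \eqref{eq:dist} is an equality for $\nu=n_K(x)$. We use the following form of the minimax theorem \cite{fan}.

\begin{lemma}\label{lem:minimax}
Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $X$ compact. Let $\Phi\colon X\times Y\to\R$ be convex and continuous in its first argument and concave in its second. Then $\min_X\sup_Y\Phi=\sup_Y\min_X\Phi$.
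\end{lemma}

\subsection{Curves that avoid a convex set}
A curve that avoids an obstacle need not be separated from it by a plane. However, a suitable initial arc always is.

\begin{lemma}[Proof in the Appendix]\label{lem:curve}
Let $p\colon[0,\infty)\to\R^d$ be continuously differentiable, with $d_K(p(t))\ge c>0$ for all $t$. Then there are $\nu\in\Sp$ and $s\in[0,\infty]$ such that $\nu\cdot p(t)\ge\sigma_K(\nu)+c$ for all finite $t\le s$, and $\nu\cdot\dot p(s)\ge0$ if $s<\infty$.
\end{lemma}

\section{Quadrotor Model}\label{sec:model}
The state $x=(p,v,R,\omega)\in\R^3\times\R^3\times\mathsf{SO}(3)\times\R^3$ consists of position, velocity, attitude, and body angular velocity. With mass $m$, inertia matrix $J$, gravitational acceleration $g>0$, and upward unit vector $e_3$, it evolves by
\begin{equation}\label{eq:model}
\dot p=v,\qquad \dot v=\frac fm Re_3-ge_3+w,\qquad \dot R=R\hat\omega,\qquad J\dot\omega=-\omega\times J\omega+\tau .
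\end{equation}
The thrust satisfies $0\le f\le f_{\max}$. The torque $\tau$ is locally bounded and, unless stated otherwise, subject to no further constraint. The wind $w$ is a measurable signal with values in a nonempty compact convex set $W$. \emph{Still air} means $W=\{0\}$.

Put $A=f_{\max}/m$. The translational motion has the form
\begin{equation}\label{eq:point}
\ddot p=u+w,\qquad u\in U,\quad w\in W,
\end{equation}
where $U=A\Bl-ge_3$. We also study \eqref{eq:point} on its own, for arbitrary nonempty compact convex $U,W\subset\R^d$, and call it the \emph{point mass}. Define
\begin{equation}\label{eq:a}
a(\nu)=\sigma_U(\nu)-\sigma_W(-\nu),\qquad a_0=\min_{\nu\in\Sp}a(\nu),\qquad a_1=\max_{u\in U,\,w\in W}\norm{u+w}.
\end{equation}
The number $a(\nu)$ is the acceleration along $\nu$ that can be guaranteed. The function $a$ need not be convex. \emph{We assume throughout that $a_0>0$}, and we put $\kappa=a_1/a_0\ge1$. For the quadrotor, $a_0=A-\max_{w\in W}\norm{ge_3-w}$, so the assumption says that hovering in any admissible wind leaves some thrust unused.

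\begin{lemma}[Proof in the Appendix]\label{lem:turn}
Let $\nu\in\Sp$ and $\delta>0$. From any attitude and angular velocity, a bounded torque reaches $Re_3=\nu$ and $\omega=0$ in time $\delta$. If the initial angular velocity is zero, one can take $\norm\tau\le53\norm J/\delta^2$.
\end{lemma}

\section{Problem Formulation}\label{sec:problem}
Fix an initial state $x_0=(p_0,v_0,R_0,\omega_0)$. A \emph{controller} assigns an admissible measurable input to each wind signal, in such a way that winds that agree almost everywhere on $[0,t]$ yield inputs that agree almost everywhere on $[0,t]$. This includes every well-posed state feedback, with or without memory, and it even allows the current wind to be measured. The \emph{best guaranteed clearance} from an obstacle $K$ is
\begin{equation}\label{eq:value}
\mathcal V_K(x_0)=\sup_{\text{controllers}}\ \inf_{w}\ \inf_{t\ge0}\ d_K(p(t)).
\end{equation}
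Our first problem is to compute $\mathcal V_K$, and with it the \emph{maximal safe initial set} $\{\mathcal V_K>0\}$.

The second problem involves obstacles $K_1,\dots,K_N$ and an open target $\mathcal X_{\rm t}$. The walls of a polyhedral operating domain are counted among the obstacles, as half-spaces. We call the reach-avoid task \emph{solvable} from $x_0$ if there are a controller and $\varepsilon>0$ such that, for every wind,
\begin{equation}\label{eq:task}
\min_i d_{K_i}(p(t))\ge\varepsilon\ \text{ for all }t\ge0,\qquad p(t)\in\mathcal X_{\rm t}\ \text{ for all large }t.
\end{equation}

\begin{remark}
The task in \cite{serry} has no wind, includes a velocity bound, and ends on arrival. We require safety after arrival as well, and we treat velocity bounds in Section~\ref{sec:walls}. Allowing $|f|\le f_{\max}$, as in \cite{serry}, leaves $U$ unchanged and does not affect Sections~\ref{sec:game} and~\ref{sec:reach}.
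\end{remark}

\section{Exact Clearance under Wind}\label{sec:game}
For $\nu\ne0$, define
\begin{equation}\label{eq:B}
b_\nu(p,v)=\nu\cdot p-\sigma_K(\nu)-\frac{(\nu\cdot v)_-^2}{2a(\nu)},\qquad
B_K(p,v)=\max_{\nu\in\Sp}\,\big(b_\nu(p,v)\big)_+ .
\end{equation}
The function $b_\nu$ is positively homogeneous and upper semicontinuous in $\nu$, so the maximum is attained. For a unit vector $\nu$, it is the signed distance to a supporting plane minus the stopping distance normal to that plane. Let $u_\nu\in U$ maximize $\nu\cdot u$. Our main result is that $B_K$ is the value of the game.

\begin{theorem}\label{thm:game}
Consider the point mass \eqref{eq:point} in $\R^d$ with $a_0>0$, an obstacle $K$, and an initial state $(p_0,v_0)$. Write $B=B_K(p_0,v_0)$.
\begin{enumerate}
\item[(a)] If $\nu$ attains the maximum in \eqref{eq:B}, the constant input $u_\nu$ keeps $d_K(p(t))\ge B$ for all $t\ge0$ and every wind.
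\item[(b)] For every controller and every $\varepsilon>0$, there is a piecewise constant wind such that $d_K(p(t))\le B+\varepsilon$ at some time $t\le T_*:=\norm{v_0}/a_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we may assume that $B>0$. Under $u_\nu$ we have $\nu\cdot\dot v\ge a(\nu)$, so almost everywhere
\begin{equation}\label{eq:mono}
\frac{\mathrm d}{\mathrm dt}b_\nu(p,v)=\nu\cdot v+\frac{(\nu\cdot v)_-}{a(\nu)}\,\nu\cdot\dot v\ \ge\ (\nu\cdot v)_+\ \ge\ 0 .
\end{equation}
By \eqref{eq:dist}, $d_K(p(t))\ge b_\nu(p(t),v(t))\ge B$.

For (b), put $c=B+\varepsilon/2$. We may assume that $d_K(p_0)>c$. Define the margin and the closing speed in the direction $\nu$ by
\[
\mu(\nu)=\nu\cdot p_0-\sigma_K(\nu)-c\norm\nu,\qquad s(\nu)=-\nu\cdot v_0 .
\]
Since $b_\nu(p_0,v_0)<c\norm\nu$ for all $\nu\ne0$,
\begin{equation}\label{eq:key}
\nu\ne0,\quad \mu(\nu)\ge0\qquad\Longrightarrow\qquad s(\nu)>0,\quad 2a(\nu)\mu(\nu)<s(\nu)^2 .
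\end{equation}
The function $\mu$ is concave, so $\mathcal C=\{\mu>0\}$ is convex. It contains $n_K(p_0)$. Define
\[
F(\nu)=\frac{s(\nu)^2}{2\mu(\nu)}\quad(\nu\in\mathcal C),\qquad
E=\{\alpha\in\R^d\mid \nu\cdot\alpha\le F(\nu)\text{ for all }\nu\in\mathcal C\}.
\]
We show that the wind can hold the total acceleration in the fixed set $E$, and that no motion with acceleration in $E$ escapes.

\emph{Step 1: for every $u\in U$ there is $w\in W$ with $u+w\in E$.} The function $(y,z)\mapsto y^2/z$ is jointly convex for $z>0$ and nonincreasing in $z$. As $s$ is linear and $\mu$ is concave, $F$ is convex on $\mathcal C$. Lemma~\ref{lem:minimax} and \eqref{eq:key} give
\[
\min_{w\in W}\,\sup_{\nu\in\mathcal C}\big[\nu\cdot(u+w)-F(\nu)\big]
=\sup_{\nu\in\mathcal C}\big[\nu\cdot u-\sigma_W(-\nu)-F(\nu)\big]
\le\sup_{\nu\in\mathcal C}\big[a(\nu)-F(\nu)\big]\le0 .
\]

\emph{Step 2: if $q(0)=p_0$, $\dot q(0)=v_0$, $\dot q$ is Lipschitz, and $\ddot q\in E$ almost everywhere, then $d_K(q(t))\le c$ for some $t\le T_*$.} Suppose not. Then $\nu(t)=n_K(q(t))$ is continuous on $[0,T_*]$, and so are
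\[
\mu(\nu(t))=\nu(t)\cdot\big(p_0-\pi_K(q(t))\big)-c\qquad\text{and}\qquad G(t)=2\mu(\nu(t))-t\,s(\nu(t)).
\]
Both are positive at $t=0$. Let $t_1$ be the first zero of $\mu(\nu(t))$, or $T_*$ if there is none. In the first case, \eqref{eq:key} gives $G(t_1)=-t_1s(\nu(t_1))<0$. In the second case, it gives $2\mu<s^2/a\le sT_*$ at $\nu(T_*)$, and again $G(t_1)<0$.

Hence $G(t)=0$ for some $t\in(0,t_1)$. Fix this $t$, and put $\nu=\nu(t)\in\mathcal C$. Then $ts(\nu)=2\mu(\nu)$, and $\nu\cdot\ddot q\le F(\nu)$ almost everywhere on $[0,t]$. Since \eqref{eq:dist} is an equality for this $\nu$ at $q(t)$,
\[
d_K(q(t))-c\le\mu(\nu)-t\,s(\nu)+\frac{t^2}{2}F(\nu)=\mu(\nu)-2\mu(\nu)+\mu(\nu)=0,
\]
a contradiction.

\emph{Step 3: construction of the wind.} Let $\Delta>0$ and $I_k=[k\Delta,(k+1)\Delta)$. Choose any constant $w_0\in W$ on $I_0$. Once the wind is defined on $I_0\cup\dots\cup I_k$, the average $\bar u_k\in U$ of the input over $I_k$ is determined. Use Step~1 to choose a constant $w_{k+1}\in W$ on $I_{k+1}$ with $\bar u_k+w_{k+1}\in E$.

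Let $q$ start from $(p_0,v_0)$, with $\ddot q=\bar u_k+w_{k+1}$ on $I_k$. Then $\dot p(k\Delta)-\dot q(k\Delta)=\Delta(w_0-w_k)$, which has norm at most $2a_1\Delta$. Thus $\norm{\dot p-\dot q}\le4a_1\Delta$ at all times, and $\norm{p-q}\le4a_1T_*\Delta$ on $[0,T_*]$. For small $\Delta$ this is at most $\varepsilon/2$, and Step~2 completes the proof.
\end{proof}

\begin{remark}
Answering the opponent's current input is the idea of Pontryagin's first method \cite{pontryagin}, and the auxiliary motion $q$ plays the role of a guide in the sense of \cite{krasovskii}. The points specific to this problem are the convexity of $F$ and the choice, in Step~2, of a plane that depends on the trajectory.
\end{remark}

\begin{corollary}\label{cor:inv}
For the point mass and every $c>0$, the set $\{B_K\ge c\}$ is the largest subset of $\{(p,v)\mid d_K(p)\ge c\}$ in which the state can be kept against all winds.
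\end{corollary}
\begin{proof}
Invariance follows from \eqref{eq:mono}, and maximality from Theorem~\ref{thm:game}(b).
\end{proof}

\subsection{The quadrotor}
For the quadrotor and a unit vector $\nu$, the input $u_\nu=A\nu-ge_3$ is full thrust along $\nu$.

\begin{theorem}\label{thm:quad}
Consider \eqref{eq:model} with $a_0>0$ and no velocity bound, and let $K$ be an obstacle. If the torque is unconstrained, then
\[
\mathcal V_K(x_0)=B_K(p_0,v_0)\qquad\text{for every initial state }x_0 .
\]
If $\norm\tau\le\tau_{\max}$ is imposed and $\omega_0=0$, then, with $\delta=\sqrt{53\norm J/\tau_{\max}}$,
\begin{equation}\label{eq:loss}
B_K(p_0,v_0)-\frac{A\delta\,(2\norm{v_0}+A\delta)}{2a_0}\ \le\ \mathcal V_K(x_0)\ \le\ B_K(p_0,v_0).
\end{equation}
\end{theorem}

\begin{proof}
Every quadrotor controller induces a point-mass controller, so Theorem~\ref{thm:game}(b) gives the upper bound. For the lower bound, assume that $B_K(p_0,v_0)>0$, and let $\nu$ be a maximizer in \eqref{eq:B}. Turn the thrust axis to $\nu$ in time $\delta$ with zero thrust, by Lemma~\ref{lem:turn}, and then apply full thrust and zero torque. During the turn, $\nu\cdot\dot v\ge a(\nu)-A$. Therefore, for all $t\ge0$,
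\begin{equation}\label{eq:dodge}
\nu\cdot v(t)\ge\nu\cdot v_0-A\delta+a(\nu)t,\qquad
\nu\cdot p(t)\ge\nu\cdot p_0-\frac{\big((\nu\cdot v_0)_-+A\delta\big)^2}{2a(\nu)} .
\end{equation}
Together with \eqref{eq:dist}, this proves \eqref{eq:loss}. Without a torque bound, the same estimate holds for every $\omega_0$ and every $\delta>0$.
\end{proof}

We call the maneuver in this proof the \emph{dodge}. It uses no measurement after time zero.

\section{Reach-Avoid Control Synthesis}\label{sec:reach}
Let $\ell=\norm{v_0}^2/a_0$, which is the scale of the braking distance. Call an obstacle \emph{near} if its distance from $p_0$ is at most $30\kappa^2\ell$. Under a spacing condition on the near obstacles, testing the obstacles one at a time is exact. We need one more tool.

\begin{lemma}[Proof in the Appendix]\label{lem:track}
Let the torque be unconstrained. Let $p_d$ be a curve on a compact time interval that starts with the current position and velocity of the quadrotor, and whose derivative is $a_0$-Lipschitz. For each $\varepsilon>0$, a controller keeps $\norm{p-p_d}+\norm{v-\dot p_d}\le\varepsilon$ on that interval for every wind.
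\end{lemma}

\begin{theorem}\label{thm:reach}
Consider \eqref{eq:model} with $a_0>0$ and no torque or velocity bound. Assume one of the following.
\begin{enumerate}
\item[(i)] At most one obstacle is near.
\item[(ii)] For some $D\in(0,\ell]$, the near obstacles have diameters less than $D$ and pairwise distances greater than $1100\,\kappa^3\sqrt{\ell D}$.
\end{enumerate}
Then the task \eqref{eq:task} is solvable from $x_0$ if and only if
\[
B_{K_i}(p_0,v_0)>0\qquad\text{for }i=1,\dots,N,
\]
and $\mathcal X_{\rm t}$ meets the connected component of $p_0$ in $\R^3\setminus\bigcup_iK_i$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:quad} and the continuity of $p$.

For sufficiency, replace every $K_i$ by $K_i+2\varepsilon\Bl$. For small $\varepsilon$, this preserves the list of near obstacles and all the hypotheses. From now on, obstacles are the enlarged ones. We use a dodge that avoids them, and then we track, within $\varepsilon$, a reference that avoids them. Put $V=\norm{v_0}$. In case (ii), put $L=14\kappa\sqrt{\ell D}\ge14D$, so that the gaps between near obstacles exceed $76\kappa^2L$.

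\emph{Dodging.} In case (i), let $K_1$ be the near obstacle. In case (ii), let $K_1$ be the near obstacle within $2L$ of $p_0$. If there is no such obstacle, put $t_1=0$ and skip this phase. Otherwise, dodge $K_1$ until the time
\[
t_1=\begin{cases}6L/V,&\text{in case (ii), if }\ell\ge12\kappa L,\\ 2V/a_0,&\text{otherwise.}\end{cases}
\]
Take $\delta<t_1$ so small that $A\delta<V$ and the left side of \eqref{eq:loss} is positive. The dodge then avoids $K_1$. In both cases $t_1\le2V/a_0$, so the speed is at most $3\kappa V$ and the distance travelled is at most $6\kappa\ell$.

The ray from $p(t_1)$ along $v(t_1)$ misses $K_1$. If $t_1=2V/a_0$, this holds because \eqref{eq:dodge} gives $\nu\cdot v(t_1)>0$. In the other case, $a_1t_1\le V/2$. The component of $v$ along $v_0$ then stays positive, and by time $t_1$ the vehicle has advanced at least $\frac34Vt_1=\frac92L$ along $v_0$, whereas $K_1\subseteq p_0+3L\Bl$.

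In case (ii), the distance travelled is at most $9L$ if $\ell\ge12\kappa L$, and at most $6\kappa\ell<72\kappa^2L$ otherwise. The vehicle thus stays within $74\kappa^2L$ of $K_1$, and at distance greater than $2L$ from every other near obstacle.

\emph{Braking.} Measure $p(t_1)$ and $v(t_1)$, and skip this phase if $v(t_1)=0$. Let $e$ be the unit vector along $v(t_1)$, and let $p(t_1)+y(t)e$ be the motion that brakes to rest at the rate $a_0/4$. Its path is a segment of length at most $18\kappa^2\ell$. In case (i), the segment meets no near obstacle, and we take this motion as $p_d$.

In case (ii), for each near obstacle $K_j$ that meets the segment, choose a point $p(t_1)+y_je\in K_j$ on it. Then $y_j\ge2L$, and the $y_j$ are more than $2L$ apart. With a unit vector $e'\perp e$, put
\[
p_d(t)=p(t_1)+y(t)e+\psi(y(t))e',\qquad
\psi(y)=\begin{cases}D\big(1+\cos\frac{\pi(y-y_j)}{L}\big),&|y-y_j|\le L\text{ for some }j,\\ 0,&\text{otherwise.}\end{cases}
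\]
On the $j$th detour, $p_d$ is farther than $D$ from $p(t_1)+y_je$, because $\psi>D$ when $|y-y_j|\le D$. So it avoids $K_j$. It is within $2L$ of $K_j$, so it avoids the other near obstacles too. Away from the detours, the segment meets no near obstacle. The reference matches the state at $t_1$, and since $|\psi'|\le1$,
\[
\norm{\ddot p_d}\le2\cdot\frac{a_0}{4}+(3\kappa V)^2\,\frac{\pi^2D}{L^2}=\Big(\frac12+\frac{9\pi^2}{196}\Big)a_0<a_0 .
\]
In both cases, the dodge and the braking reference stay within $26\kappa^2\ell$ of $p_0$. They therefore miss the obstacles that are not near.

\emph{Reaching.} The reference has come to rest in the free component of $p_0$. Continue it along a free polygonal path to a free point $p_*\in\mathcal X_{\rm t}$, stopping at each corner and keeping $\norm{\ddot p_d}\le a_0$. By Lemma~\ref{lem:track}, the whole reference can be tracked within any $\varepsilon'>0$.

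From a state with $\norm{p-p_*}+\norm v\le\varepsilon'$, the cubic curve that reaches $p_*$ at rest in unit time stays within $O(\varepsilon')$ of $p_*$ and has acceleration $O(\varepsilon')$. Track it within $\varepsilon'$, and repeat. For small $\varepsilon'\le\varepsilon$, this gives \eqref{eq:task}.
\end{proof}

The constants are large and have not been optimized. The spacing in (ii) is proportional to $\norm{v_0}\sqrt{D/a_0}$. It is linear in the speed, whereas the braking distance is quadratic, and its order cannot be improved.

\begin{proposition}[Proof in the Appendix]\label{prop:sharp}
There are $c_1,c_2>0$, depending only on $\kappa$, with the following property. If $0<D\le c_1\ell$, there are finitely many balls $K_j$ of diameter $D$, with pairwise distances at least $c_2\sqrt{\ell D}$, such that $B_{K_j}(p_0,v_0)>0$ for every $j$, and yet every trajectory from $x_0$ meets one of them.
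\end{proposition}

\section{Velocity, Rotor, and Body-Rate Bounds}\label{sec:walls}
In this section the air is still, and the supremum in \eqref{eq:value} is taken over inputs that respect an additional constraint. Under that constraint, define the stopping distance in front of a flat wall with normal $\nu\in\Sp$ by
\[
S(\nu,x_0)=\inf_{\text{inputs}}\ \sup_{t\ge0}\ \nu\cdot\big(p_0-p(t)\big).
\]
This is a property of the vehicle and does not involve the obstacle.

\begin{theorem}\label{thm:walls}
Let $W=\{0\}$ and let $K$ be an obstacle. Then
\begin{equation}\label{eq:walls}
\mathcal V_K(x_0)=\sup_{\nu\in\Sp}\big(\nu\cdot p_0-\sigma_K(\nu)-S(\nu,x_0)\big)_+
\end{equation}
in each of the following three cases.
\begin{enumerate}
\item[(a)] The velocity must stay in a given open set containing $v_0$, and the torque is unconstrained.
\item[(b)] The input $(f,\tau)$ must lie in a given compact set containing $(0,0)$, and $K$ is upward closed, that is, $K+te_3\subseteq K$ for $t\ge0$.
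\item[(c)] The bound $\norm\omega\le\omega_{\max}$ is imposed with $\omega_{\max}>0$, the torque is unconstrained, $R_0e_3=e_3$, and $\omega_0=0$.
\end{enumerate}
In case (c), $S(\nu,x_0)=\nu\cdot p_0-\min_{t\ge0}\phi_\nu(t)$, where
\[
\phi_\nu(t)=\nu\cdot(p_0+tv_0)+\int_0^t(t-s)\,\alpha_\nu(s)\,\mathrm ds,\qquad
\alpha_\nu(s)=A\Big(\cos\big[(\arccos\nu_3-\omega_{\max}s)_+\big]\Big)_+-g\nu_3 .
\]
\end{theorem}

\begin{proof}
The inequality $\ge$ follows from \eqref{eq:dist}. For the converse, let $p$ be an admissible trajectory with $d_K(p(t))\ge c>0$ for all $t$. It suffices to find $\nu\in\Sp$ with
\begin{equation}\label{eq:goal}
\nu\cdot p_0-S(\nu,x_0)\ge\sigma_K(\nu)+c .
\end{equation}
In cases (a) and (b), take $\nu$ and $s$ from Lemma~\ref{lem:curve}. If $s=\infty$, then \eqref{eq:goal} holds. Otherwise, we follow $p$ until time $s$ and change its continuation.

In case (a), level the vehicle in time $\delta$ with zero thrust. Apply full thrust for the time $g\delta/(A-g)$, which restores the velocity $v(s)$, and then hold $f=mg$. The velocity deviates from $v(s)$ by at most $g\delta$, which is admissible for small $\delta$. The position stays within $O(\delta^2)$ of the ray $p(s)+tv(s)$, $t\ge0$, on which $\nu\cdot x\ge\sigma_K(\nu)+c$. Letting $\delta\to0$ gives \eqref{eq:goal}.

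In case (b), the finiteness of $\sigma_K(\nu)$ forces $\nu_3\le0$. Set $(f,\tau)=(0,0)$ after time $s$. Then $\nu\cdot\ddot p=-g\nu_3\ge0$, so $\nu\cdot p$ does not decrease after time $s$, and \eqref{eq:goal} holds.

In case (c), the thrust axis moves at speed at most $\omega_{\max}$. Every admissible trajectory therefore satisfies $\nu\cdot\ddot p\le\alpha_\nu$ and $\nu\cdot p\le\phi_\nu$. Equality corresponds to turning toward $\nu$ along a great circle at the rate $\omega_{\max}$, with full thrust when $\nu\cdot Re_3>0$ and zero thrust otherwise. Averaging the turning angle over the preceding $\delta$ time units gives an admissible motion with $\nu\cdot p(t)\ge\phi_\nu(t)-O(\delta)t$. Since $\phi_\nu$ grows quadratically, the formula for $S$ follows.

Next, $\alpha_\nu\ge0$. This is clear for $\nu_3\le0$, and otherwise $\alpha_\nu\ge(A-g)\nu_3$. So each $\phi_\nu$ is convex. Let $\nu(t)=n_K(p(t))$, and let $G(t)$ be the value of $\dot\phi_\nu(t)$ at $\nu=\nu(t)$. The function $G$ is continuous. It is positive for large $t$, since $\alpha_\nu(s)\ge A-g$ for $s\ge\pi/\omega_{\max}$. Take $t=0$ if $G(0)\ge0$, and otherwise let $t$ be a zero of $G$. For $\nu=\nu(t)$, the time $t$ minimizes $\phi_\nu$. Hence $\min\phi_\nu\ge\nu\cdot p(t)\ge\sigma_K(\nu)+c$, which is \eqref{eq:goal}.
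\end{proof}

Case (b) includes limits $0\le f_i\le\bar f$ on the individual rotors, and it allows any initial attitude and angular velocity. With $\Gamma=R^\intercal\nu$, we have $\dot\Gamma=\Gamma\times\omega$ and $\nu\cdot\dot v=f\Gamma_3/m-g\nu_3$. For a vertical pillar only $\nu_3=0$ matters, and $S$ depends on the six variables $(\nu\cdot v_0,R_0^\intercal\nu,\omega_0)$. One such function gives the exact safe set for every convex pillar. This statement concerns the pillar alone: the maneuver may lose altitude, and no floor is present.

\begin{corollary}
Consider two cooperating quadrotors in still air, each with a compact input set containing $(0,0)$. Let $p$ be their relative position, and define $\mathcal V_K$ and $S$ using both inputs. Then \eqref{eq:walls} holds for every obstacle $K$ and every joint initial state.
\end{corollary}
\begin{proof}
Argue as in case (b). With both inputs set to zero, gravity cancels and $\ddot p=0$, so no condition on $\nu_3$ is needed.
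\end{proof}

\begin{remark}
The condition on $K$ in (b) cannot be dropped. Let $K=\{x\mid x_1\le0,\ x_3\le0\}$, $p_0=(-1,0,1)$, $v_0=(2\sqrt g,0,0)$, $R_0e_3=-e_3$, and $\omega_0=0$. Free fall clears this ledge, so $\mathcal V_K(x_0)>0$. Any $\nu\in\Sp$ with $\nu\cdot p_0>\sigma_K(\nu)$ has $\sigma_K(\nu)=0$ and $\nu_3>1/\sqrt2$. Fix $T$ with $gT^2/(2\sqrt2)>\norm{p_0}+T\norm{v_0}$. For a small enough torque bound, $Re_3$ stays within $45^\circ$ of $-e_3$ on $[0,T]$. Then $\nu\cdot Re_3\le0$ and $\nu\cdot p(T)<0$, so the right side of \eqref{eq:walls} is zero.
\end{remark}

\section{Evaluating the Clearance}\label{sec:eval}
For a hyper-rectangle with center $z$ and half-widths $r_i$, we have $\sigma_K(\nu)=\nu\cdot z+\sum_ir_i|\nu_i|$. Thus \eqref{eq:B} is the maximum of an explicit function on the two-dimensional sphere.

\subsection{An example}
Let the quadrotor of Theorem~\ref{thm:quad}, with unconstrained torque, fly in still air at speed $V$ horizontally toward the axis of a vertical pillar. Let the pillar have radius $r$, and let its axis be at distance $\lambda\ge2r$. Only horizontal normals matter, and for them $a(\nu)=A$. With $\xi=-\nu\cdot v_0/V$, we get $b_\nu=\lambda\xi-r-V^2\xi_+^2/(2A)$. Hence the state is safe exactly when
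\[
V<\lambda\sqrt{A/(2r)} .
\]
The plane at the closest point, $\xi=1$, certifies only $V<\sqrt{2A(\lambda-r)}$. The ratio of the two speeds is unbounded as $\lambda/r$ grows. For $f_{\max}=2mg$, as in \cite{serry}, $\lambda=3$~m, and $r=0.25$~m, they are $18.8$~m/s and $10.4$~m/s.

\subsection{Closest-point queries}
Suppose now that the obstacle is accessible only through queries that return $\pi_K(x)$ for a chosen $x\in\R^3$. The search over directions in \eqref{eq:B} is then unavoidable.

\begin{theorem}\label{thm:query}
Consider the quadrotor in still air with $A>g$, $p_0=0$, and $v_0\ne0$. For every sufficiently large $\varrho$, estimating $B_K(p_0,v_0)$ within $\varepsilon$ for obstacles $K\subseteq\varrho\Bl$ takes $\Theta(1/\varepsilon)$ queries in the worst case, as $\varepsilon\to0$. The upper bound is deterministic. The lower bound holds also for randomized algorithms with success probability $2/3$. The constants depend on $A$, $g$, $v_0$, and $\varrho$.
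\end{theorem}

\begin{proof}
The upper bound is the classical approximation argument of \cite{dudley,bronshtein}. Query an $\eta$-net of the sphere $2\varrho\Sp$, with $O(\varrho^2/\eta^2)$ points. Given $\nu\in\Sp$, let $z\in K$ attain $\sigma_K(\nu)$, and let $x$ be the point where the ray from $z$ along $\nu$ meets that sphere. Let $x'$ be a net point within $\eta$ of $x$, and put $z'=\pi_K(x')$ and $\nu'=n_K(x')$. Then $\norm{z-z'}\le\eta$ and $\norm{\nu-\nu'}\le2\eta/\varrho$, so
\[
0\le\nu\cdot(z-z')\le(\nu-\nu')\cdot(z-z')\le2\eta^2/\varrho .
\]
The answers thus determine $\sigma_K$ on $\Sp$, and hence $B_K$, within $2\eta^2/\varrho$.

For the lower bound, we build an obstacle for which an open set of directions is exactly marginal. On the plane $\Pi=\{\nu\mid\nu\cdot v_0=-1\}$, we have $b_\nu=\beta(\nu)-\sigma_K(\nu)$, where $\beta=-1/(2a)<0$. On $\Pi$, the function $a(\nu)=A\norm\nu-g\nu_3$ is coercive and has a positive definite Hessian. At its minimizer $\nu_*$, the function $\beta$ is minimal and has Hessian $\nabla^2a/(2a^2)$. So $\beta$ is $\gamma$-strongly convex on a disc of radius $2\zeta$ around $\nu_*$, for some $\gamma,\zeta>0$. Define on $\Pi$
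\[
h(\nu)=\max\Big(\beta(\nu),\ \beta(\nu_*)+\tfrac{2|\beta(\nu_*)|}{\zeta}\big(\norm{\nu-\nu_*}-\zeta\big)\Big).
\]
Then $h=\beta$ on the disc $\mathcal D$ of radius $\zeta$, and $h$ equals the second term beyond radius $3\zeta/2$. So $h$ is locally convex, and hence convex.

Let $K_\infty=\{x\mid\nu\cdot x\le h(\nu)\text{ for all }\nu\in\Pi\}$. Every affine function on $\Pi$ is the restriction of a linear one, so $\sigma_{K_\infty}=h\ge\beta$ on $\Pi$. If $\nu\cdot v_0>0$, then $\sigma_{K_\infty}(\nu)=\infty$, because $K_\infty+v_0\subseteq K_\infty$. If $\nu\cdot v_0=0$, then
\[
h(\nu_*)\le h(\nu_*+\nu)\le h(\nu_*)+\sigma_{K_\infty}(\nu),
\]
so $\sigma_{K_\infty}(\nu)\ge0$. Hence $B_{K_\infty}=0$.

Put $K_0=K_\infty\cap\varrho\Bl$, where $\varrho\ge1+\norm{v_0}T_*+a_1T_*^2/2$ and $\varrho\Bl$ meets $K_\infty+v_0$. By Theorem~\ref{thm:game}(b), every trajectory comes arbitrarily close to $K_\infty$ by time $T_*$, and therefore to $K_0$. By Theorem~\ref{thm:game}(a), $B_{K_0}=0$.

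Let $\theta=3\varepsilon\max_{\mathcal D}\norm\nu$, and assume that $\theta\le1$. Choose $M=\Omega(1/\varepsilon)$ points $\nu_j\in\mathcal D$ with pairwise distances greater than $\sqrt{8\theta/\gamma}$, and put
\[
K_j=\{x\in K_0\mid\nu_j\cdot x\le h(\nu_j)-\theta\}.
\]
Each $K_j$ contains $(K_\infty+v_0)\cap\varrho\Bl\neq\emptyset$, and $B_{K_j}\ge\theta/\norm{\nu_j}\ge3\varepsilon$. The caps $K_0\setminus K_j$ are pairwise disjoint. Indeed, if $x$ were in caps $j$ and $k$, then, with $\bar\nu=(\nu_j+\nu_k)/2$,
\[
\bar\nu\cdot x>\tfrac12\big(h(\nu_j)+h(\nu_k)\big)-\theta\ge h(\bar\nu)+\tfrac\gamma8\norm{\nu_j-\nu_k}^2-\theta>h(\bar\nu),
\]
which is impossible for $x\in K_0$.

Run an algorithm that makes at most $Q$ queries on $K_0$. Its answers lie in at most $Q$ caps. For every other $j$, the run on $K_j$ is identical, since $\pi_{K_0}(x)\in K_j$ implies $\pi_{K_j}(x)=\pi_{K_0}(x)$. No output is correct for both $K_0$ and $K_j$. For a uniformly random $j$, the error probability on $K_j$ is therefore at least $2/3-Q/M$, and so $Q\ge M/3$.
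\end{proof}

\begin{remark}
The obstacle $K_\infty$ also shows why a fixed-time analysis fails. For $\nu\in\mathcal D$, the input $u_\nu$ gives $\nu\cdot p(t)-h(\nu)=\frac12a(\nu)\,(t-1/a(\nu))^2$. As $a$ is not constant on $\mathcal D$, the vehicle can be outside $K_\infty$ at any prescribed time, although its best guaranteed clearance is zero.
\end{remark}

\section{Conclusion}\label{sec:end}
For a thrust-limited quadrotor with unconstrained torque and velocity, the maximal safe initial set near a convex obstacle is the union of the safe sets of the supporting half-spaces. This holds in any convex set of winds that the thrust dominates, and it yields a closed formula. The formula decides reach-avoid tasks among well-separated obstacles. In still air, the reduction to flat walls extends to three models with further constraints.

Two regimes are not settled here. For closely spaced obstacles, Proposition~\ref{prop:sharp} shows that separate tests are insufficient. For a torque-limited vehicle in wind, we obtain only the two-sided estimate \eqref{eq:loss}.

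\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:curve}}
Let $\nu(t)=n_K(p(t))$ and $M(t)=\max_{0\le s\le t}\nu(t)\cdot\dot p(s)$. The function $M$ is continuous. If $M(0)\ge0$, take $\nu=\nu(0)$ and $s=0$. Now let $M(0)<0$. Whenever $M(t)\le0$, the function $r\mapsto\nu(t)\cdot p(r)$ is nonincreasing on $[0,t]$, so
\begin{equation}\label{eq:arc}
\nu(t)\cdot p(r)\ge\nu(t)\cdot p(t)\ge\sigma_K(\nu(t))+c,\qquad 0\le r\le t .
\end{equation}
If $M(t)=0$ for some $t$, take $\nu=\nu(t)$, and let $s$ attain the maximum that defines $M(t)$. Otherwise, $M<0$ everywhere. Let $\nu$ be a limit point of $\nu(t)$ as $t\to\infty$. By \eqref{eq:arc} and the lower semicontinuity of $\sigma_K$, the claim holds with $s=\infty$.

\subsection*{Proof of Lemma \ref{lem:turn}}
Suppose first that $\omega(0)=0$. Rotate about a fixed unit body axis $e$ through an angle of at most $\pi$, accelerating uniformly on $[0,\delta/2]$ and decelerating uniformly on $[\delta/2,\delta]$. The angle $\vartheta$ satisfies $|\ddot\vartheta|\le4\pi/\delta^2$ and $|\dot\vartheta|\le2\pi/\delta$. The required torque $\ddot\vartheta Je+\dot\vartheta^2e\times Je$ has norm at most $(4\pi+4\pi^2)\norm J/\delta^2<53\norm J/\delta^2$. For a general $\omega(0)$, first reduce $\omega$ linearly to zero in time $\delta/2$, and then rotate in the remaining time.

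\subsection*{Proof of Lemma \ref{lem:track}}
By \eqref{eq:a}, $a_0\norm\nu+\sigma_W(-\nu)\le\sigma_U(\nu)$ for all $\nu$. Hence $\alpha-w\in U$ whenever $\norm\alpha\le a_0$ and $w\in W$. Divide the time interval into equal intervals $I_k$ of length $\Delta<1$. Let $\bar u_k$, $\bar w_k$, and $\bar\alpha_k$ be the averages of $u$, $w$, and $\ddot p_d$ over $I_k$. At the end of $I_k$, the value $\bar w_k\in W$ is known from the measured velocity and the applied input.

Use zero thrust and torque on $I_0$. On $I_{k+1}$, turn with zero thrust during the first $\Delta^2$ time units, by Lemma~\ref{lem:turn}, and then apply $u=\bar\alpha_k-\bar w_k$. This gives $\norm{\bar u_{k+1}+\bar w_k-\bar\alpha_k}\le A\Delta$. After $n$ intervals, the velocity error is
\[
\Delta\big(\bar u_0+\bar w_{n-1}-\bar\alpha_{n-1}\big)+\Delta\sum_{k=0}^{n-2}\big(\bar u_{k+1}+\bar w_k-\bar\alpha_k\big)=O(\Delta),
\]
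because $n\Delta$ is bounded. It changes by $O(\Delta)$ within an interval, and integration gives a position error of $O(\Delta)$. These bounds are uniform over winds.

\subsection*{Proof of Proposition \ref{prop:sharp}}
Put $\Lambda=\sqrt{\ell D}$ and $t_0=4\sqrt{D/a_0}$, so that $t_0\norm{v_0}=4\Lambda$. For any trajectory, let $q(t)=p(t)-p_0-tv_0$. Then $\norm{q(t_0)}\le8\kappa D$, and $\norm{\dot q}\le2a_1t_0$ on $[0,2t_0]$. Choose a $D/4$-net $z_1,\dots,z_n$ of the ball $8\kappa D\Bl$, with $n$ depending only on $\kappa$. Define
\[
\theta=\frac1{128\kappa n},\qquad t_j=(1+j\theta)t_0,\qquad K_j=p_0+t_jv_0+z_j+\tfrac D2\Bl .
\]
We have $\norm{q(t_j)-q(t_0)}\le2a_1t_0^2n\theta=D/4$. If $z_j$ is within $D/4$ of $q(t_0)$, it follows that $p(t_j)\in K_j$. So every trajectory meets one of the balls. Their pairwise distances are at least $4\theta\Lambda-17\kappa D$, which exceeds $2\theta\Lambda$ when $D/\ell$ is small enough.

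Finally, fix $j$ and choose a unit vector $e\perp v_0$ with $e\cdot z_j\le0$. Under the input $u_e$, the point mass satisfies $e\cdot(p(t)-p_0)\ge a_0t^2/2\ge2D$ for $t\ge t_0/2$, whereas $e\cdot(x-p_0)\le D/2$ on $K_j$. For $t\le t_0/2$, it is within $2\Lambda+2\kappa D$ of $p_0$, whereas $K_j$ is at distance at least $4\Lambda-9\kappa D$ from $p_0$. For small $D/\ell$, this input guarantees a positive clearance from $K_j$. By Theorem~\ref{thm:game}(b), $B_{K_j}(p_0,v_0)>0$.

\end{document}
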